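# The Maximum Bias of Location Functionals Under a Second Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the normal model $N(\theta,I_d)$, the maximum contamination bias of Tukey's median does not depend on the dimension. We ask whether any location functional can be equally stable at distributions which are already slightly contaminated. Let a proportion $\delta$ of new contamination be added to an $\varepsilon$-contaminated normal distribution. We show that the smallest worst-case displacement over all Fisher consistent functionals is asymptotic to
$$\delta\,\gamma_d\sqrt{1-(\delta/\varepsilon)^{2/d}}$$
as $\varepsilon\to0$ and $\delta/\varepsilon\to0$, uniformly in $d\ge2$. Here $\gamma_d\approx\sqrt d$ is the gross error sensitivity of the spatial median. Tukey's median can be displaced by an amount of order $\varepsilon$, however small $\delta$ is. For independent Cauchy marginals, a $\sqrt d$ lower bound conjectured by Chen and Tyler fails at the model itself, but holds for the largest contamination sensitivity over any neighborhood of the model.

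*Key words and phrases.* Contamination bias, contamination sensitivity, halfspace depth, rate distortion, spatial median, Tukey's median.

## 1. Introduction and summary

Chen and Tyler (2002) found that at a spherical distribution the gross error sensitivity and the maximum bias of Tukey's median depend only on the univariate marginal, and not on the dimension $d$. They contrasted this with a heuristic argument that an asymptotically normal estimate must have a sensitivity of order at least $\sqrt d$. They also cautioned that these measures may give an incomplete picture of stability near a model.

Their caution leads to a precise question. The maximum bias is computed by contaminating the exact model, but a robust statistic is used because the model is not exact. Suppose that the distribution is already $\varepsilon$-contaminated and that a further proportion $\delta$ goes bad. How far must a location functional move? In particular, can it move by at most a dimension-free multiple of $\delta$? We call the largest such displacement the *second-stage bias*. Our results, all for $d\geq 2$ and for models with known scale, are the following.

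1. At any absolutely continuous symmetric model, the second-stage bias of Tukey's median does not tend to zero with $\delta$. At the normal model it exceeds $\varepsilon/8$ for $\varepsilon<1/3$, however ties are broken.
2. At the normal model, the minimax second-stage bias over all Fisher consistent functionals is asymptotic to $\delta\gamma_d\{1-(\delta/\varepsilon)^{2/d}\}^{1/2}$ as $\varepsilon\to0$ and $\delta/\varepsilon\to0$, uniformly in $d$. This is about $\delta\sqrt{2\log(\varepsilon/\delta)}$ in high dimensions, and about $\delta\gamma_d$ for extremely small $\delta$.
3. For all small $\varepsilon$ and $\delta$, the minimax order at the normal model is $\delta\sqrt{\min\{d,\log(e+\varepsilon/\delta)\}}$. One functional attains it without knowledge of $\varepsilon$ or $\delta$. The same holds for i.i.d. marginals whose score is bounded and has a bounded derivative.
4. If the model density $f$ has an integrable gradient, then the contamination sensitivity of every Fisher consistent functional has supremum at least $d/\int|\nabla f|$ over every contamination neighborhood. Thus the $\sqrt d$ heuristic holds with no assumption on the functional, once it is applied to a neighborhood.

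The closest earlier work is He and Simpson (1993). They proved that locally linear functionals obey a stronger bias bound than general ones, and that the minimum variation distance functional is within a dimension-free factor of the general bound; see also Donoho and Liu (1988). These results, and the later guarantees for Tukey's median of Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2020), measure displacement from the model. For the second-stage bias they give only a lower bound of order $\delta$ and an upper bound of order $\varepsilon+\delta$. Davies (1998) argued for stability which is uniform over neighborhoods, and constructed functionals which have it. Recently, Iverson, Kamath, Mouzakis and Smith (2026) determined, up to logarithmic factors, how far a rate-optimal estimate must move when part of a *clean* normal sample is altered. We are not aware of an earlier minimax result in which the starting distribution is contaminated.

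Several of our tools come from elsewhere. Item 4 is a statistical analogue of Lindenstrauss's (1964) theorem that a Lipschitz retraction onto a finite-dimensional subspace can be replaced by a linear projection. Our lower bounds combine two known devices. One is the fingerprinting argument of differential privacy [Bun, Ullman and Vadhan (2014)], in the score and divergence forms of Cai, Wang and Zhang (2023) and Portella and Harvey (2024). The other is the soft covering lemma of information theory [Wyner (1975), Han and Verdú (1993), Cuff (2013)]. Our upper bounds use a residual adjustment in the sense of Lindsay (1994), with a level that adapts to the distance from the model.

Section 2 gives the definitions and treats Tukey's median. Section 3 concerns the normal model and Section 4 other models. Section 5 contains examples and discusses the scope of the results. All proofs are in the Appendix.

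## 2. Second-stage bias

### 2.1. Definitions

Let $f$ be a density on $\mathbb R^d$, and let $P_\theta$ have density $f(x-\theta)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm, which is the $L_1$ norm for densities. A functional $T$ from probability measures to $\mathbb R^d$ is *Fisher consistent* if $T(P_\theta)=\theta$ for all $\theta$.

Put $P(\delta,Q)=(1-\delta)P+\delta Q$. The maximum bias and the contamination sensitivity of $T$ at $P$ are
$$B(\delta;T,P)=\sup_Q|T(P(\delta,Q))-T(P)|,\qquad \gamma^*(T;P)=\limsup_{\delta\to0}B(\delta;T,P)/\delta,$$
where $Q$ ranges over all probability measures. The $\varepsilon$-contamination neighborhood of the model is
$$\mathcal N_\varepsilon=\{P: P\ge(1-\varepsilon)P_\theta\text{ for some }\theta\}.$$
We define the second-stage bias and its minimax value by
$$B_2(\varepsilon,\delta;T)=\sup_{P\in\mathcal N_\varepsilon}B(\delta;T,P),\qquad B^*(\varepsilon,\delta)=\inf_T B_2(\varepsilon,\delta;T). \tag{1}$$
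The infimum is over all Fisher consistent functionals. No continuity, measurability or equivariance is required. Both quantities in (1) are nondecreasing in $\varepsilon$ and $\delta$, and $\varepsilon=0$ gives the ordinary maximum bias.

### 2.2. Tukey's median

Let $H(u,y)=\{x:u'x\le u'y\}$. Tukey's depth is $\pi(y;P)=\inf_{|u|=1}P\{H(u,y)\}$. For $P_0$ symmetric about the origin, define
$$r(\alpha)=\sup\{|y|:\pi(y;P_0)\ge\tfrac12-\alpha\}.$$
Chen and Tyler (2002, Theorem 3.4) showed that for $d\ge2$ and $\varepsilon<1/3$ the maximum bias of Tukey's median at $P_0$ is $r(\varepsilon/(1-\varepsilon))$. A fixed fraction of this level can be released by an arbitrarily small second contamination.

**Theorem 2.1.** *Let $d\ge2$, let $P_0$ be absolutely continuous and symmetric about the origin, and let $T(P)$ be any choice of a deepest point of $P$. For $0<\varepsilon<1/3$ and every $0<\delta<1$,*
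$$B_2(\varepsilon,\delta;T)\ge r\left(\frac{\varepsilon}{18(1-\varepsilon)}\right).$$

At the standard normal distribution, $r(\alpha)=\Phi^{-1}(\frac12+\alpha)\ge\sqrt{2\pi}\,\alpha$, and so the bound exceeds $\varepsilon/8$. A jump is already visible in Theorem 3.1 of Chen and Tyler, but it comes from averaging over a segment of deepest points. In our construction, the two distributions whose medians are far apart both have unique deepest points.

## 3. The normal model

Throughout this section $P_\theta=N(\theta,I_d)$ and $Z\sim P_0$.

### 3.1. The minimax law

The gross error sensitivity of the spatial median is $\gamma_d=d/E|Z|$, which lies between $\sqrt d$ and $\sqrt{d+1}$. For $z\ge1$ define
$$\kappa_d(z)=\gamma_d\sqrt{1-z^{-2/d}}.$$

**Theorem 3.1.** (a) *As $\varepsilon/\delta\to\infty$, uniformly in $d\ge1$ and $0<\varepsilon<1$,*
$$B^*(\varepsilon,\delta)\ge(1-o(1))\,\delta\,\kappa_d(\varepsilon/\delta).$$
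(b) *If in addition $\varepsilon\to0$, then, uniformly in $d\ge2$,*
$$B^*(\varepsilon,\delta)=(1+o(1))\,\delta\,\kappa_d(\varepsilon/\delta).$$

The formula has an interpretation in rate distortion theory. At a total rate of $R$ nats, the optimal squared error for describing $Z$ is $de^{-2R/d}$ [Cover and Thomas (2006), Chapter 10]. Up to the factor $\gamma_d^2/d$, the quantity $\kappa_d^2(\varepsilon/\delta)$ is therefore the variance explained by a code with $\varepsilon/\delta$ words.

The proof follows this interpretation. The first contamination consists of about $\varepsilon/\delta$ normal clusters of mass $\delta$ each. Their centers are spread as widely as possible, subject to the mixture still being close to a shifted normal distribution. A Fisher consistent functional has to follow that shift. It must then respond to some individual cluster by an amount proportional to the spread of the centers.

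### 3.2. A clipped functional

We describe the functional which gives the upper bound for a general positive density $f$, since it is also used in Section 4. Let
$$D(P)=\inf_\theta\|P-P_\theta\|,\qquad [t]_\tau=\max\{-\tau,\min(t,\tau)\},$$
and let $p$ be the density of the absolutely continuous part of $P$. For a function $\psi:\mathbb R^d\to\mathbb R^d$, put
$$G(\theta;P,\tau)=\int\psi(x-\theta)\left[\frac{p(x)}{f(x-\theta)}-1\right]_\tau f(x-\theta)\,dx. \tag{2}$$
The functional depends on constants $M$, $K$ and $D_0$. If $0<D(P)\le D_0$, then $T(P)$ is the solution of
$$G(\theta;P,MD(P))=0,\qquad \|P-P_\theta\|\le KD(P). \tag{3}$$
Lemma A.4 shows that, for suitable constants, this solution exists and is unique. We set $T(P_\theta)=\theta$. If $D(P)>D_0$, we let $T(P)$ be the spatial median, taking the midpoint when it is not unique. At the normal model we use $\psi(x)=\gamma_dx/|x|$.

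The clipping prevents new contamination from concentrating. A mass $\delta$ contributes fully to (2) only if it is spread over a set of model probability at least of order $\delta/D(P)$. The average of $\psi$ over such a set has length at most about $\kappa_d(D(P)/\delta)$.

**Theorem 3.2.** *For each $0<\beta\le1$ there are positive constants $M,K,D_0,c,C$, depending only on $\beta$, with the following property. For every $d\ge2$, the functional $T$ above is Fisher consistent and is equivariant under translations and orthogonal maps. For all $0\le\varepsilon\le c$ and $0<\delta\le c$ it satisfies*
$$B_2(\varepsilon,\delta;T)\le\delta\{(1+\beta)\kappa_d(z)+C\},\qquad z=\max(1,\varepsilon/\delta).$$

Taking $\varepsilon=0$ shows that $T$, like Tukey's median, has a dimension-free maximum bias at the model for small $\delta$. The same functional is within a factor $1+2\beta$ of minimax whenever $\varepsilon$ is small and $\min(d,\varepsilon/\delta)$ is large. For bounded $d$, the limit in Theorem 3.1(b) is attained by the spatial median.

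**Corollary 3.1.** *There are absolute positive constants $c,C$ such that, for $d\ge2$, $0\le\varepsilon\le c$ and $0<\delta\le c$,*
$$c\,\delta\sqrt{\min\{d,\log(e+\varepsilon/\delta)\}}\le B^*(\varepsilon,\delta)\le C\,\delta\sqrt{\min\{d,\log(e+\varepsilon/\delta)\}}. \tag{4}$$

## 4. General distributions

The lower bound in the limit $\delta\to0$ needs almost no assumptions.

**Theorem 4.1.** *Suppose $f$ has an integrable weak gradient. For every Fisher consistent $T$ and every $0<\varepsilon<1$,*
$$\liminf_{\delta\to0}\frac{B_2(\varepsilon,\delta;T)}{\delta}\ge\frac{d}{\int|\nabla f|}\qquad\text{and}\qquad\sup_{P\in\mathcal N_\varepsilon}\gamma^*(T;P)\ge\frac{d}{\int|\nabla f|}.$$

The right-hand side is the classical bound for functionals which are linear at the model; see Hampel, Ronchetti, Rousseeuw and Stahel (1986) and He and Simpson (1993). It equals $\gamma_d$ at the normal model. Nonlinear functionals such as Tukey's median can beat this bound at the model, but none can beat it throughout a neighborhood.

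The logarithmic regime is not special to the normal model either. Let $f(x)=\prod_{j=1}^df_1(x_j)$, where $f_1$ is positive and twice continuously differentiable. Write $s=-f_1'/f_1$ for the marginal score and $I=Es(X_1)^2$ for the Fisher information.

**Theorem 4.2.** *Suppose $s$ and $s'$ are bounded.*

(a) *The bounds* (4) *hold for $d\ge2$, $0\le\varepsilon\le c$ and $0<\delta\le c$, with constants depending only on $f_1$. For each $d$, one translation equivariant functional attains the upper bound for all such $\varepsilon$ and $\delta$.*

(b) *Suppose also that $Ee^{\lambda s(X_1)}\le e^{I\lambda^2/2}$ for all real $\lambda$. As $\varepsilon\to0$, $\delta/\varepsilon\to0$ and $d/\log(\varepsilon/\delta)\to\infty$,*
$$B^*(\varepsilon,\delta)=(1+o(1))\,\delta\sqrt{\frac{2\log(\varepsilon/\delta)}{I}}.$$

## 5. Some examples with discussion

### 5.1. Independent Cauchy marginals

At this model the contamination sensitivity of Tukey's median is $\pi\sqrt d$. Chen and Tyler (2002, Section 5.2) conjectured that no translation equivariant functional improves on the rate $\sqrt d$.

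Here $s(x)=2x/(1+x^2)=\sin(2\arctan x)$ and $I=1/2$. Since $2\arctan X_1$ is uniform on $(-\pi,\pi)$,
$$Ee^{\lambda s(X_1)}=\sum_{j\ge0}\frac{(\lambda^2/4)^j}{(j!)^2}\le e^{\lambda^2/4}.$$
Both parts of Theorem 4.2 therefore apply.

Part (a) with $\varepsilon=0$ shows that the conjecture fails as stated. This much also follows from the minimum distance argument of Donoho and Liu (1988), once inequality (A.4) below has been verified. The conjectured rate is nevertheless correct arbitrarily close to the model. The Cauchy–Schwarz inequality gives $\int|\nabla f|\le\sqrt{d/2}$, and so Theorem 4.1 yields
$$\sup_{P\in\mathcal N_\varepsilon}\gamma^*(T;P)\ge\sqrt{2d}\qquad\text{for every }\varepsilon>0$$
and every Fisher consistent $T$. In the intermediate regime of Theorem 4.2(b), the minimax second-stage bias is asymptotic to $2\delta\sqrt{\log(\varepsilon/\delta)}$.

### 5.2. Scope of the results

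Our results concern functionals, and hence large-sample bias. The functional (3) uses a density, but at the normal model it has a version which can be applied to data. Fix $\sigma>0$ and put $a=\sqrt{1+\sigma^2}$. Let $T_\sigma(P)$ be $a$ times the value of $T$ at the law of $(X+\sigma Z)/a$, where $X\sim P$ is independent of $Z$.

This smoothing preserves the model and commutes with contamination, so the bound of Theorem 3.2 is multiplied only by $a$. It also turns weak convergence into convergence in total variation. Since $T$ is continuous in total variation near the model (see the remark after Lemma A.4), $T_\sigma(P_n)\to T_\sigma(P)$ almost surely for $P\in\mathcal N_\varepsilon$ with $\varepsilon<c$, where $P_n$ is the empirical measure. We make no claim about the sample size or computation needed in high dimensions.

The lower bounds apply in particular to affine equivariant functionals. The functional (3), however, uses the known scale of the model. We do not know whether an affine equivariant functional can attain (4) uniformly in $d$.

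## Appendix: Proofs and technical results

**Proof of Theorem 2.1.** Take $y\ne0$ with $\pi(y;P_0)\ge\frac12-\frac{\varepsilon}{18(1-\varepsilon)}$. By symmetry $-y$ has the same property. After a rotation, we may assume $y=te_1$.

Let $(V_1,V_2)$ be uniform on an equilateral triangle with centroid $0$ and one side parallel to the first axis. Its depth function is continuous and equals $4/9$ at $0$ [Rousseeuw and Ruts (1999)]. Let $Q_n$ be the law of $(nV_1,V_2,0,\dots,0)$, and put
$$P=P_0(\varepsilon,Q_n),\qquad \pi_*=\frac{1-\varepsilon}{2}+\frac{4\varepsilon}9.$$
All limits below are as $n\to\infty$, and are uniform in the unit vector $u$.

We first bound the depth of $y$ from below. If $|u_1|\le n^{-1/2}$, then $P_0\{H(u,y)\}=\frac12+o(1)$. Also, $Q_n\{H(u,y)\}$ is at least the depth of $(t/n,0)$ in the triangle, which is $\frac49+o(1)$. If $|u_1|>n^{-1/2}$, then $Q_n\{H(u,y)\}=\frac12+o(1)$ because $V_1$ is symmetric, while $P_0\{H(u,y)\}\ge\pi(y;P_0)$. Both cases give
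$$\pi(y;P)\ge\pi_*-o(1).$$

Next consider the three lines through $(t/n,0)$ parallel to the sides of the triangle. For each, take the closed halfplane containing the opposite vertex. These halfplanes cover the plane, and each has mass $\frac49+o(1)$. Stretching the first coordinate by $n$ turns them into three halfspaces $H(u_i,y)$ which cover $\mathbb R^d$. Their normals tend to $\pm e_2$, so $P\{H(u_i,y)\}=\pi_*+o(1)$. Their boundaries are $P$-null.

Let $P'$ be $P$ contaminated by mass $\delta$ at $y$. Then $\pi(y;P')\ge(1-\delta)\pi_*+\delta-o(1)$. Given $x\ne y$, choose $i$ with $x\in H(u_i,y)$ and put $v=u_i+h(y-x)$ for small $h>0$. Then $v'y>v'x$, so $H(v,x)$ omits $y$ and is contained in $H(v,y)$. Letting $h\to0$ gives
$$\pi(x;P')\le(1-\delta)\max_iP\{H(u_i,y)\}=(1-\delta)\pi_*+o(1).$$
For large $n$, therefore, $y$ is the unique deepest point of $P'$. The same argument, with the same $P$, applies to $-y$. One of these two points is at distance at least $|y|$ from $T(P)$. $\square$

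### Lemmas for the lower bounds

In the next two lemmas $T$ is Fisher consistent and $B=B_2(\varepsilon,\delta;T)$ is finite.

**Lemma A.1.** *If $P,P'\in\mathcal N_a$ and $a+\frac12\|P-P'\|\le\varepsilon$, then*
$$|T(P)-T(P')|\le(\|P-P'\|/\delta+2)B.$$

*Proof.* Let $v=\frac12\|P-P'\|>0$ and $Q=(P'-P)_+/v$. For $0\le t\le v$, the measure $P^t=(P+tQ)/(1+t)$ lies in $\mathcal N_{a+t}\subset\mathcal N_\varepsilon$. Moreover, $P^{t+h}$ is a contamination of $P^t$ in proportion at most $h$. Thus $P^v=(P\vee P')/(1+v)$ is reached from $P$ in $\lceil v/\delta\rceil$ steps, each of which moves $T$ by at most $B$. The same holds starting from $P'$. $\square$

If $\|P_\theta-P_0\|\le2\delta$, the same construction makes $P^v$ a $\delta$-contamination of both $P_0$ and $P_\theta$. This gives the familiar two-point bound
$$B^*(0,\delta)\ge\tfrac12\sup\{|\theta|:\|P_\theta-P_0\|\le2\delta\}. \tag{A.1}$$

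Define
$$\omega(\rho)=\sup_{|\mu|\le\rho,\ 0<a\le1}a^{-1}\|(1-a)P_0+aP_\mu-P_{a\mu}\|.$$
Put $\Omega_\mu=f(\cdot-\mu)-f+\mu'\nabla f$. The measure inside the norm has density $a\Omega_\mu-\Omega_{a\mu}$. Hence $\omega(\rho)=o(\rho)$ whenever $f$ has an integrable weak gradient. By Taylor's formula,
$$\|\Omega_\mu\|\le\tfrac12C_2|\mu|^2\quad\text{and}\quad\omega(\rho)\le C_2\rho^2,\qquad\text{where }C_2=\sup_{|v|=1}\int|\partial_v^2f|. \tag{A.2}$$
At the normal model $C_2=E|Z_1^2-1|\le1$.

**Lemma A.2.** *Let $m=\lfloor\varepsilon/(3\delta)\rfloor\ge2$ and $1\le k\le d$, and identify $\mathbb R^k$ with the span of the first $k$ axes. Let $\rho>0$ satisfy $\omega(\rho)\le2$. Let $Q_y$ be probability measures on $\mathbb R^d$ indexed by a countable set. Let $g_\mu$ be probability mass functions on that set, continuously differentiable in $\ell_1$ for $\mu$ in a neighborhood of $\{\mu\in\mathbb R^k:|\mu|\le\rho\}$. Suppose that for $|\mu|\le\rho$, with $Y_1,\dots,Y_m$ i.i.d. from $g_\mu$,*
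$$\sum_y|\nabla_\mu g_\mu(y)|\le J,\qquad E\Big\|\frac1m\sum_{i=1}^mQ_{Y_i}-P_\mu\Big\|\le\eta.$$
*Then*
$$\frac\delta B\le\frac Jk+\frac{\eta+\omega(\rho)+2/m}{\rho}. \tag{A.3}$$

*Proof.* Put $a=m\delta\le\varepsilon/3$. For $\mathbf y=(y_1,\dots,y_m)$ let
$$P_{\mathbf y}=(1-a)P_0+\delta\sum_{i=1}^mQ_{y_i}\in\mathcal N_a,$$
and let $F(\mathbf y)$ consist of the first $k$ coordinates of $T(P_{\mathbf y})$. For $|\mu|\le\rho$,
$$\|P_{\mathbf y}-P_{a\mu}\|\le a\Big\|\frac1m\sum_iQ_{y_i}-P_\mu\Big\|+a\,\omega(\rho)\le4a,$$
so Lemma A.1 applies to this pair. Since $T(P_{a\mu})=a\mu$, the function $F$ is bounded. Its mean $\bar F(\mu)=E_\mu F(Y_1,\dots,Y_m)$ is therefore continuously differentiable, and it satisfies
$$|\bar F(\mu)-a\mu|\le mB\{\eta+\omega(\rho)+2/m\}.$$
By the divergence theorem, the average of $\operatorname{div}\bar F$ over the ball of radius $\rho$ in $\mathbb R^k$ is at least
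$$ka-\frac k\rho\,mB\{\eta+\omega(\rho)+2/m\}.$$

On the other hand,
$$\operatorname{div}\bar F(\mu)=\sum_{i=1}^m\sum_{\mathbf y}F(\mathbf y)'\,\nabla g_\mu(y_i)\prod_{j\ne i}g_\mu(y_j).$$
The measure $(P_{\mathbf y}-\delta Q_{y_i})/(1-\delta)$ lies in $\mathcal N_a$ and does not depend on $y_i$, and $P_{\mathbf y}$ is a $\delta$-contamination of it. Hence $F$ is within $B$ of a function which does not depend on $y_i$. Since $\sum_y\nabla g_\mu(y)=0$, that function may be subtracted from $F$ in the $i$th term. This gives $\operatorname{div}\bar F\le mBJ$. Comparing the two bounds and dividing by $kmB$ proves (A.3). $\square$

We also use Lemma A.2 in *convolution form*. Here $k=d$ and $Y=\mu+\xi$, where $\xi$ has a density $g$ with an integrable weak gradient, and $Q_y$ is the translate by $y$ of an absolutely continuous $Q_0$. Then (A.3) holds with
$$J=\int|\nabla g|,\qquad\eta=E\Big\|\frac1m\sum_iQ_{\xi_i}-P_0\Big\|.$$
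To see this, round $Y$ to a cubic grid. Rounding does not increase $J$, and its effect on $\eta$ vanishes with the mesh because translation is continuous in $L_1$.

The next lemma is a version of soft covering, proved by the standard truncation argument.

**Lemma A.3.** *Let $\ell=\log m>16$ and $R=\ell-2\ell^{3/4}$. Let $Q_y$ have density $\Lambda(x,y)f(x)$, let $Y,Y_1,\dots,Y_m$ be i.i.d., and let $\bar Q=EQ_Y$. Given $Y$, let $X$ have law $Q_Y$. If*
$$E\Lambda(X,Y)^\lambda\le e^{(\lambda+\lambda^2)R}\qquad\text{for }0\le\lambda\le1,$$
*then $E\|m^{-1}\sum_iQ_{Y_i}-\bar Q\|\le3e^{-\sqrt\ell/4}$.*

*Proof.* Split $\Lambda$ according to whether it exceeds $N=\exp(\ell-\ell^{3/4})$. The part above $N$ contributes at most $2\Pr\{\Lambda(X,Y)>N\}$. By Markov's inequality with $\lambda=\ell^{-1/4}/2$, this is at most
$$2\exp(\lambda^2\ell-\lambda\ell^{3/4})=2e^{-\sqrt\ell/4}.$$
Let $\bar q$ be the density of $\bar Q$. At each $x$, the sample average of the remaining part has variance at most $N\bar q(x)/(mf(x))$. That part therefore contributes at most
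$$\sqrt{N/m}\int\sqrt{\bar qf}\le e^{-\ell^{3/4}/2}\le e^{-\sqrt\ell/4}.\qquad\square$$

**Proof of Theorem 3.1(a).** Let $m=\lfloor\varepsilon/(3\delta)\rfloor$, with $\ell$ and $R$ as in Lemma A.3, and put $\rho=e^{-\sqrt\ell/8}$. Define $\sigma\in(0,1)$ by $1-\sigma^2=e^{-2R/d}$. Use the convolution form with $\xi\sim N(0,\sigma^2I_d)$ and $Q_y=N(y,(1-\sigma^2)I_d)$. Then $EQ_\xi=P_0$ and $J/d=1/(\sigma\gamma_d)$.

Write $X=\xi+\sqrt{1-\sigma^2}\,V$, with $V$ standard normal and independent of $\xi$. Then
$$\log\Lambda(X,\xi)=R+\tfrac12\sum_{j=1}^d(X_j-V_j)(X_j+V_j).$$
The two factors in each term are independent centered normal variables whose variances have product $4\sigma^2$. For $0\le\lambda\le1$, Bernoulli's inequality now gives
$$E\Lambda^\lambda=e^{\lambda R}(1-\lambda^2\sigma^2)^{-d/2}\le e^{\lambda R}(1-\sigma^2)^{-\lambda^2d/2}=e^{(\lambda+\lambda^2)R}.$$
Thus $\eta\le3\rho^2$ by Lemma A.3. Since $\omega(\rho)\le\rho^2$ and $1/m\le\rho^2$, inequality (A.3) yields
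$$\frac\delta B\le\frac1{\sigma\gamma_d}+6\rho.$$
We have $\sigma^2\le2R/d$, so $\sigma\gamma_d\le2\sqrt\ell$ and
$$B\ge\frac{\delta\sigma\gamma_d}{1+12\rho\sqrt\ell}.$$
Finally, $R\le\log(\varepsilon/\delta)$, and the concavity of $x\mapsto1-e^{-2x/d}$ gives
$$\sigma^2\ge\frac{R}{\log(\varepsilon/\delta)}\{1-(\delta/\varepsilon)^{2/d}\}.$$
As $\varepsilon/\delta\to\infty$, we have $\rho\sqrt\ell\to0$ and $R/\log(\varepsilon/\delta)\to1$. Both of these quantities depend only on $\varepsilon/\delta$. $\square$

**Proof of Theorem 4.1.** Use the convolution form with $g=f$ and $Q_0=N(0,\sigma^2I_d)$. As $\delta\to0$ we have $m\to\infty$, and the law of large numbers in $L_1$ gives $\eta\to\|P_0*Q_0-P_0\|$. Letting $\sigma\to0$ next, we obtain for all small $\rho$
$$\limsup_{\delta\to0}\frac{\delta}{B_2(\varepsilon,\delta;T)}\le\frac1d\int|\nabla f|+\frac{\omega(\rho)}\rho.$$
Letting $\rho\to0$ proves the first inequality.

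For the second, suppose $\Gamma=\sup_{P\in\mathcal N_\varepsilon}\gamma^*(T;P)$ is finite. Take $P\in\mathcal N_{\varepsilon/2}$, any $Q$, and $\delta\le\varepsilon/2$. For $0\le t\le\delta$, the measure $P^t=P(t,Q)$ lies in $\mathcal N_\varepsilon$, and
$$P^{t+h}=P^t\Big(\frac h{1-t},Q\Big),\qquad P^{t-h}=P^t\Big(\frac ht,P\Big).$$
These identities show that $t\mapsto|T(P^t)-T(P)|$ is continuous, and that its upper right Dini derivative is at most $\Gamma/(1-\delta)$. Hence $B_2(\varepsilon/2,\delta;T)\le\Gamma\delta/(1-\delta)$. Now apply the first inequality with $\varepsilon/2$. $\square$

### The lemma for the upper bounds

Let $d\ge2$, let $f$ be positive and continuously differentiable, and put $S=-\nabla f/f$. Expectations are now under $P_0$. Let $\psi$ be bounded and continuously differentiable away from the origin. We assume that, for some $A\ge1$, all $\theta$ and all unit vectors $u$,
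$$\|P_\theta-P_0\|\ge\min(|\theta|,1)/A, \tag{A.4}$$
$$E\psi S'=I_d,\quad E(u'\psi)^4\le A^4,\quad E(u'S)^4\le A^4,\quad E\|\nabla\psi\|_{\rm op}\le A. \tag{A.5}$$
These conditions imply $\|P_\theta-P_0\|\le A|\theta|$. Define the nondecreasing function
$$h(z)=\sup\{|E\psi w|:0\le w\le z,\ Ew\le1\}.$$

**Lemma A.4.** *For $0<\beta\le1$ there are positive constants $M,K,D_0,c,C$, depending only on $A$ and $\beta$, such that* (3) *has a unique solution whenever $0<D(P)\le D_0$. Moreover, if $0\le\varepsilon\le c$, $0<\delta\le c$ and $D(P)\le2\varepsilon$, then*
$$B(\delta;T,P)\le(1+\beta)\,\delta\,h(4M\varepsilon/\delta)+C\delta.$$

*Proof.* Put $\lambda=\beta/(1+\beta)\le\frac12$. Choose $M\ge1$ with $7A^4M^{-1/4}\le\lambda/2$, and set $K=3A^2\sqrt M$. Choose $D_0$ with $AMD_0\le\lambda/2$ and $3AKD_0<1$. Choose $c\le D_0/4$, so that $12AKc<1$.

*Step 1: a Lipschitz estimate.* Suppose $0<D=D(P)\le D_0$, and write $\tau=MD\le1$ and $G(\theta)=G(\theta;P,\tau)$. The function $\theta\mapsto\|P-P_\theta\|$ is continuous and tends to $2$ at infinity, so it attains its minimum $D$ at some $\theta_0$. Let $\mathcal B$ be the closed ball of radius $3AKD$ about $\theta_0$. By (A.4),
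$$\|P-P_\theta\|\le2KD\quad\text{implies}\quad\theta\in\mathcal B. \tag{A.6}$$
On $\mathcal B$ we have $\|P-P_\theta\|\le4A^2KD$. By Markov's inequality, the clipped set
$$\mathcal C_\theta=\{x:|p(x)-f(x-\theta)|\ge\tau f(x-\theta)\}$$
therefore has $P_\theta$-probability at most $4A^2K/M=12A^4M^{-1/2}$.

The integrand of (2) is $\psi(x-\theta)\phi_\theta(x)$, where $\phi_\theta(x)$ is the median of the three numbers
$$-\tau f(x-\theta),\qquad p(x)-f(x-\theta),\qquad\tau f(x-\theta).$$
Move $\theta$ along a segment in $\mathcal B$ with unit direction $v$. For every $x$ off the segment, the integrand is a Lipschitz function of position along the segment. Off $\mathcal C_\theta$ we have
$$\partial_v\phi_\theta(x)=-v'S(x-\theta)f(x-\theta).$$
On $\mathcal C_\theta$ the derivative, where it exists, is no larger than this in absolute value. Also $|\phi_\theta|\le\tau f(\cdot-\theta)$. Using Fubini's theorem, (A.5) and Hölder's inequality, we find that for every unit vector $u$, almost everywhere on the segment,
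$$|u'(\partial_vG+v)|\le A\tau+2A^2P_\theta(\mathcal C_\theta)^{1/2}\le A\tau+7A^4M^{-1/4}\le\lambda.$$
Thus $\theta\mapsto\theta+G(\theta)$ is $\lambda$-Lipschitz on $\mathcal B$.

*Step 2: existence and uniqueness.* At $\theta_0$, the clipped residual in (2) is bounded by $\tau$ and has $L_1(P_{\theta_0})$ norm at most $D$. The Cauchy–Schwarz inequality gives
$$|G(\theta_0)|\le A\sqrt{\tau D}=A\sqrt M\,D.$$
Hence $\theta+G(\theta)$ maps the ball of radius $2A\sqrt M\,D$ about $\theta_0$ into itself. Its fixed point is a zero of $G$, and it satisfies $\|P-P_\theta\|\le D+2A^2\sqrt M\,D\le KD$. By Step 1 it is the only zero in $\mathcal B$. By (A.6) it is the only solution of (3).

*Step 3: a second contamination.* Now let $D=D(P)\le2\varepsilon$, $P'=P(\delta,Q)$ and $D'=D(P')$. Then $|D-D'|\le2\delta$, so $D$ and $D'$ are both at most $D_0$. Write $\theta=T(P)$ and $\theta'=T(P')$.

If $D\le4\delta$, then
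$$\|P_\theta-P_{\theta'}\|\le KD+KD'+2\delta\le12K\delta,$$
and (A.4) gives $|\theta-\theta'|\le12AK\delta$.

Suppose instead that $D>4\delta$. Then $0<D'\le3D/2$, and so $\|P-P_{\theta'}\|\le KD'+2\delta\le2KD$. By (A.6), $\theta'\in\mathcal B$. With $\tau'=MD'$, Step 1 and equation (3) give
$$|\theta-\theta'|\le(1+\beta)|G(\theta';P,\tau)|=(1+\beta)|G(\theta';P',\tau')-G(\theta';P,\tau)|. \tag{A.7}$$
Let $q$ be the density of the absolutely continuous part of $Q$, and define
$$r_0=\frac{p(\cdot+\theta')}{f}-1,\qquad r_1=r_0-\delta(1+r_0),\qquad r_2=r_1+\delta\,\frac{q(\cdot+\theta')}{f}.$$
The difference in (A.7) equals $E\psi\{[r_2]_{\tau'}-[r_0]_\tau\}$. We split the expression in braces into three parts.

- The part $[r_2]_{\tau'}-[r_2]_\tau$ is at most $|\tau-\tau'|\le2M\delta$ in absolute value. It contributes at most $2AM\delta$.
- The part $[r_1]_\tau-[r_0]_\tau$ vanishes unless $r_1<\tau$, and in that case $1+r_0\le4$. It is thus at most $4\delta$ in absolute value, and contributes at most $4A\delta$.
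- The part $[r_2]_\tau-[r_1]_\tau$ lies between $0$ and $2\tau\le4M\varepsilon$, and has expectation at most $\delta$. It contributes at most $\delta h(4M\varepsilon/\delta)$.

Adding these bounds completes the proof. $\square$

Every $P\in\mathcal N_\varepsilon$ has $D(P)\le2\varepsilon$, so the lemma bounds $B_2(\varepsilon,\delta;T)$. Also, two distributions at total variation distance $2v$ have a common $v$-contamination, and $h\le\sup|\psi|$. The lemma therefore shows that $T$ is continuous in total variation on $\{P:D(P)<2c\}$.

**Proof of Theorem 3.2.** Here $S(x)=x$ and $\psi(Z)=\gamma_dU$, where $U=Z/|Z|$. Condition (A.4) follows from $\|P_\theta-P_0\|=4\Phi(|\theta|/2)-2$. For (A.5), we have $E\psi Z'=I_d$ and
$$E(u'\psi)^4=\frac{3\gamma_d^4}{d(d+2)}\le4,\qquad E\|\nabla\psi\|_{\rm op}=\gamma_dE|Z|^{-1}=\frac d{d-1}\le2.$$
Thus $A$ may be taken to be an absolute constant. Equivariance follows from the uniqueness of the solution of (3). It remains to bound $h$.

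For $0\le y\le1$, the cap $\{U_1\ge y\}$ lies in the ball of radius $\sqrt{1-y^2}$ about $ye_1$. Surface area is monotone under inclusion of convex bodies, so
$$\Pr(U_1\ge y)\le(1-y^2)^{(d-1)/2}.$$
Given $z\ge1$, define $t\in[0,1)$ by $(1-t^2)^{(d-1)/2}=1/z$. For $t\le y\le1$ we have $1-y^2\le(1-t^2)e^{-(y-t)^2}$. Hence, for $0\le w\le z$ with $Ew\le1$,
$$EU_1w\le t+zE(U_1-t)_+\le t+\int_0^\infty e^{-(d-1)x^2/2}dx=t+\sqrt{\frac\pi{2(d-1)}}.$$
Now $\gamma_d\le\sqrt{d+1}$, and $n(1-z^{-2/n})$ increases with $n$. By rotation invariance it follows that
$$h(z)\le\sqrt{d-1}\,t+3\le\sqrt{d(1-z^{-2/d})}+3.$$
Replacing $z$ by $4Mz$ increases the expression under the last root by at most $2\log(4M)$. Since $\gamma_d\ge\sqrt d$, we obtain
$$h(4Mz)\le\kappa_d(z)+\sqrt{2\log(4M)}+3.$$
The theorem now follows from Lemma A.4. $\square$

**Proof of Theorem 3.1(b) and Corollary 3.1.** We use the elementary bounds
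$$(1-e^{-1})\min(d,2\log z)\le d(1-z^{-2/d})\le\min(d,2\log z). \tag{A.8}$$
The upper bound in the corollary follows from Theorem 3.2. The lower bound follows from Theorem 3.1(a) when $\varepsilon/\delta$ exceeds a large constant, and from (A.1) otherwise.

For Theorem 3.1(b), fix $\beta$. By (A.8) and Theorem 3.2, there is a $d_0$ such that
$$B^*(\varepsilon,\delta)\le(1+2\beta)\,\delta\,\kappa_d(\varepsilon/\delta)$$
for all $d\ge d_0$, provided $\varepsilon$ and $\delta/\varepsilon$ are small enough. For each of the finitely many $d$ with $2\le d<d_0$, we have $\kappa_d(\varepsilon/\delta)\to\gamma_d$. It therefore suffices to show that, for fixed $d\geq 2$, the spatial median has $B_2\le(1+o(1))\gamma_d\delta$ as $\varepsilon,\delta\to0$.

The spatial median minimizes the convex $1$-Lipschitz function
$$W_P(\theta)=\int(|x-\theta|-|x|)\,dP(x).$$
The function $W_{P_0}$ is smooth and strictly convex, with minimum at $0$. Its Hessian there is $E\{(I_d-UU')/|Z|\}=I_d/\gamma_d$.

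Let $P\ge(1-\varepsilon)P_0$ and $P'=P(\delta,Q)$, with spatial medians $\theta$ and $\theta'$. At both of these points $|\nabla W_{P_0}|\le(\varepsilon+\delta)/(1-\varepsilon-\delta)$, so both lie in a ball about $0$ whose radius tends to zero. Since $W_P-(1-\varepsilon)W_{P_0}$ is convex, $W_P$ is strongly convex on that ball with modulus $(1-o(1))/\gamma_d$. It has the subgradient $0$ at $\theta$, and a subgradient of length at most $\delta/(1-\delta)$ at $\theta'$. Therefore $|\theta-\theta'|\le(1+o(1))\gamma_d\delta$.

Since $\beta$ was arbitrary, the result follows from part (a). $\square$

**Proof of Theorem 4.2.** Let $|s|\le b$ and $|s'|\le b$. Constants below depend only on $f_1$. The coordinates $s(X_j)$ of $S$ are independent and centered, so for a unit vector $v$ we have $E(v'S)^2=I$ and $E(v'S)^4\le3b^4$. Since
$$\partial_v^2f=f\Big\{(v'S)^2-\sum_jv_j^2s'(x_j)\Big\},$$
the bounds (A.2) hold with $C_2\le I+b$.

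*Upper bounds.* Take $\psi=S/I$. Then (A.5) holds with $A$ independent of $d$. To verify (A.4), note that Hölder's inequality gives $E|v'S|\ge I^{3/2}/(\sqrt3\,b^2)$. Hence, for $|\theta|$ below a constant,
$$\|P_\theta-P_0\|\ge E|\theta'S|-\|\Omega_\theta\|\ge c_1|\theta|.$$
In one dimension this extends by continuity to $\|f_1(\cdot-t)-f_1\|\ge c_2\min(|t|,1)$ for all $t$. The Hellinger affinity of $f_1(\cdot-t)$ and $f_1$ is therefore at most $\exp\{-c_2^2\min(t^2,1)/8\}$. Affinities multiply over coordinates, and so
$$\|P_\theta-P_0\|\ge2\left[1-\exp\{-c_2^2\min(|\theta|^2,1)/8\}\right].$$
This covers the remaining values of $\theta$ and proves (A.4).

Clearly $h(z)\le b\sqrt d/I$. Suppose that $Ee^{\lambda s(X_1)}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$. Then $\Pr(v'S>\sigma y)\le e^{-y^2/2}$ for $y\ge0$. Truncating at $y=\sqrt{2\log z}$, as in the proof of Theorem 3.2, gives
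$$h(z)\le\frac\sigma I\left(\sqrt{2\log z}+2\right),\qquad z\ge1.$$
By Hoeffding's lemma we may always take $\sigma=b$, and in part (b) we may take $\sigma^2=I$. Lemma A.4 gives the upper bounds in both parts, with $\beta$ arbitrarily small in part (b).

*Lower bounds.* When $\varepsilon/\delta$ is bounded, (A.1) suffices. Otherwise take $m$, $\ell$, $R$ and $\rho$ as in the proof of Theorem 3.1(a), with $\ell$ large. Put $k=\min(d,\lceil\ell^2\rceil)$, and let $t\in(0,1/b)$ solve
$$kt^2I=2(1-tb)R.$$
Considering the cases $tb\ge\frac12$ and $tb<\frac12$ separately, we find
$$c_3\min(d,\ell)\le kt^2\le2\ell/I,\qquad t\ge c_4/\sqrt\ell. \tag{A.9}$$
In particular $\rho/t\to0$ as $\ell\to\infty$.

For $y\in\{-1,1\}^k$, let $Q_y$ have density $\Lambda(x,y)f(x)$, where
$$\Lambda(x,y)=\prod_{j\le k}\{1+ty_js(x_j)\},\qquad\text{and let}\qquad g_\mu(y)=\prod_{j\le k}\frac{1+y_j\mu_j/t}2.$$
Since $\partial_{\mu_j}\log g_\mu(y)=y_j/(t+y_j\mu_j)$, we may take $J=\sqrt k/(t-\rho)$.

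For $|x|\le tb$ and $0\le\lambda\le1$, Taylor's formula gives
$$(1+x)^{1+\lambda}\le1+(1+\lambda)x+\frac{\lambda(1+\lambda)x^2}{2(1-tb)}.$$
Consequently, for every $y$,
$$\int\Lambda(x,y)^{1+\lambda}f(x)\,dx\le\exp\left\{\frac{(\lambda+\lambda^2)kt^2I}{2(1-tb)}\right\}=e^{(\lambda+\lambda^2)R},$$
and Lemma A.3 applies.

Under $g_\mu$, the mixture $\bar Q$ has density $f\prod_{j\le k}\{1+\mu_js(x_j)\}$. By orthogonality, the squared $L_2(P_0)$ distance between this product and $1+\mu'S$ is
$$\prod_{j\le k}(1+I\mu_j^2)-1-I|\mu|^2=O(\rho^4).$$
Together with (A.2), this gives $\|\bar Q-P_\mu\|=O(\rho^2)$. Hence $\eta=O(\rho^2)$, and (A.3) becomes
$$\frac\delta B\le\frac1{(t-\rho)\sqrt k}+O(\rho).$$
By (A.9) we have $\rho\,t\sqrt k\to0$. Therefore $B\ge(1-o(1))\,\delta\,t\sqrt k$, uniformly in $d$, and (A.9) gives the lower bound in part (a).

If $d/\ell\to\infty$, then $k/\ell\to\infty$ and $t\to0$. It follows that $kt^2=(2+o(1))\ell/I$, which gives the lower bound in part (b). $\square$

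## References

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. In *Proc. 46th ACM Symposium on Theory of Computing* 1–10.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* **59** 7071–7096.

Davies, P. L. (1998). On locally uniformly linearizable high breakdown location and scale functionals. *Ann. Statist.* **26** 1103–1125.

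Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Lindenstrauss, J. (1964). On nonlinear projections in Banach spaces. *Michigan Math. J.* **11** 263–287.

Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Ann. Statist.* **22** 1081–1114.

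Portella, V. S. and Harvey, N. (2024). Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.

Rousseeuw, P. J. and Ruts, I. (1999). The depth function of a population distribution. *Metrika* **49** 213–244.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

Zhu, B., Jiao, J. and Steinhardt, J. (2020). When does the Tukey median work? arXiv:2001.07805.
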